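\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{sketch}{\begin{proof}[Sketch of proof]}{\end{proof}}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\bal}{\mathtt{Balance}}
\newcommand{\gre}{\mathtt{Greedy}}
\newcommand{\rank}{\mathtt{Ranking}}
\newcommand{\CR}{\mathtt{CR}}
\newcommand{\E}{\mathbb{E}}

\title{Online matching with budget refills: short proofs and a tight ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cherifa, Calauz\`enes and Perchet studied online bipartite matching in which the budgets of the offline nodes are refilled over time. Their paper has a main theorem in each of two frameworks, and we give a short proof of each. In the stochastic framework, a single real-valued process with almost no drift shows that the matching built by $\gre$ follows their differential equations. The proof does not use Wormald's theorem, and it determines the expected size up to an additive constant. In the adversarial framework, a formula for the final load of each node shows that $\bal$ has ratio $0.733\ldots$ on their graph and that no algorithm guarantees more. A simpler graph lowers the bound to $1-1/e$, which is optimal and closes the gap they left open.
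\end{abstract}

\section{Introduction}

Bipartite matching is the basic model for assigning requests to scarce resources. In a graph $G=(U,V,E)$, the set $U=[n]$ holds the resources, the set $V=[T]$ holds the requests, and the edges record which assignments are allowed. In advertising, these are the campaigns, the display slots and the targeting rules.

\paragraph{The standard online matching problem.}
Request $t$ arrives at step $t$ and reveals its neighbors. The algorithm either assigns it to one of them at once or loses it. An assignment costs the chosen node one unit of budget, and spent units never return \cite{KVV,KP}.

\paragraph{The setting with budget refills.}
In the model of Cherifa, Calauz\`enes and Perchet \cite{CCP}, nodes also receive new units. Either the graph is adversarial and refills come every $m$ steps, or both the graph and the refills are random. The main stochastic theorem of that paper is a fluid limit for $\gre$ (Theorem 4 there). Its main adversarial theorem is the bound $0.733\ldots$ for $\bal$ (Theorem 2, extended to all algorithms in Theorem 3). We know of no other proofs of these results.

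\paragraph{The contributions.}
We prove both theorems in full, without assuming any result of \cite{CCP}.
\begin{itemize}
\item In the stochastic framework, the original proof uses seven lemmas and applies Wormald's theorem twice, first to the whole budget profile and then to the matching size. We never show that the profile concentrates. One Taylor expansion of a scalar quantity gives the theorem, with a smaller failure probability and an $O(1)$ error in the mean (Theorem~\ref{thm:fluid}). A separate short computation shows that the competitive ratio tends to $1$ (Theorem~\ref{thm:one}).
\item In the adversarial framework, the original proof follows the total remaining budget through $m$ phases, using thirteen lemmas. We show instead that the final load of each node is essentially the smaller of two explicit numbers. The constant $0.733\ldots$ is then one integral (Theorem~\ref{thm:bal}).
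\item The worst-case inequality alone has an even shorter proof, with the better constant $1-1/e$ (Theorem~\ref{thm:tight}). Thus frequent refills do not raise the optimal asymptotic ratio.
\end{itemize}
We do not revisit the results of \cite{CCP} on scarce refills or on the stationary point of the differential equations.

\section{The adversarial framework}

Without refills, Karp, Vazirani and Vazirani \cite{KVV} showed that $\rank$ attains the optimal ratio $1-1/e$. Their hard instance is a randomly relabeled triangular graph. Kalyanasundaram and Pruhs \cite{KP} analyzed $\bal$ for larger budgets, and Mehta et al.\ \cite{MSVV} adapted the relabeling argument to that case. We use their form of the argument. More recently, ratios tending to $1-1/e$ were obtained for arbitrary replenishment and large initial budgets \cite{FNS,KLU}. Those models inherit the classical hard instances because the adversary may withhold all refills, which is forbidden here.

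\subsection{Model}

Every node starts with budget $b_0\ge1$ and gains one unit at the end of each step divisible by $m$. The \emph{load} of a node is the number of requests assigned to it so far. The budget constraint says exactly that each load after step $t$ is at most
\[
c(t)=b_0+\lfloor (t-1)/m\rfloor .
\]
We will use the inequalities
\begin{equation}\label{eq:c}
c(t)\ge\lceil t/m\rceil,\qquad c(t)-c(s)\le (t-s)/m+1\quad(s\le t).
\end{equation}
The adversary chooses $n$ and a graph in which each of the $T$ requests has a neighbor. Call this class $\mathcal G_{T,m}$. Let $\alg(G)$ be the number of requests matched by a possibly randomized online algorithm, let $\opt(G)$ be the offline optimum, and put
\[
\CR^{\rm adv}(\alg)=\inf_{G\in\mathcal G_{T,m}}\frac{\E[\alg(G)]}{\opt(G)} .
\]
Moving the expectation outside the infimum, as in \cite[Theorem 3]{CCP}, can only decrease this number, so our upper bounds cover that convention too. The algorithm $\bal$ picks a neighbor of largest remaining budget whenever that budget is positive. Ties are broken arbitrarily.

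\subsection{Main results}

\subsubsection{Regime $m=o(\sqrt T)$}

Call a graph in $\mathcal G_{T,m}$ \emph{nested} if each node $u$ has a \emph{deadline} $d_u\in[T]$ and is adjacent exactly to the requests $t\le d_u$. The graph $G^*$ of \cite{CCP} is nested. To describe it, let $m\ge2$, $t_0=\lfloor T/e\rfloor$, $p=\lfloor t_0/m\rfloor$, and
\[
t_i=\min\{t>t_{i-1}: t-t_{i-1}=b_0+\lfloor t/m\rfloor\},\qquad
\nu=\max\left(\left\lceil\frac{t_0}{b_0+p}\right\rceil,\left\lceil\frac{mp}{b_0+p-1}\right\rceil\right).
\]
There are $\nu$ \emph{early} nodes with deadline $t_0$, nodes $u_i$ with deadline $\min(t_i,T)$ for $1\le i\le m-2$, and a node $u_{m-1}$ with deadline $T$. In \cite{CCP} the deadlines are assigned to labels according to the run of $\bal$. Our estimates hold for every assignment and every run.

\begin{theorem}[Theorems 2 and 3 of \cite{CCP}]\label{thm:bal}
Let $T\to\infty$ and $2\le m=o(\sqrt T)$. Then
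\begin{equation}\label{eq:best}
\sup_{\alg}\CR^{\rm adv}(\alg)\le\frac{\bal(G^*)}{\opt(G^*)}+O\!\left(\frac{m^2}{T}\right).
\end{equation}
If also $m\to\infty$ and $mb_0=o(T)$, then
\begin{equation}\label{eq:value}
\CR^{\rm adv}(\bal)\le\frac{\bal(G^*)}{\opt(G^*)}=1-\frac{1-\alpha}{e^{1-\alpha}}+o(1),
\end{equation}
where $\alpha\in(0,1)$ solves $\int_0^\alpha\frac{xe^x}{1-x}\,dx=\frac12$.
\end{theorem}

The condition $m\to\infty$ expresses the error term $o_{m,T}(1)$ of \cite{CCP}.

\begin{sketch}
Divide each request equally among its neighbors, ignoring budgets, and then truncate the total share of each node $u$ at $c(d_u)$. Under random relabeling, no algorithm gives $u$ more than this on average. $\bal$ gives $u$ this amount up to $O(n)$. It remains to add up the shares. See Appendix~\ref{app:bal}.
\end{sketch}

\subsubsection{No algorithm can beat $1-1/e$}

The conclusion of \cite{CCP} leaves a gap between the lower bound $1-1/e$ and the constant in \eqref{eq:value}. The lower bound is the correct value, even without the assumption $m=o(\sqrt T)$.

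\begin{theorem}\label{thm:tight}
If $m\to\infty$ and $mb_0=o(T)$, then
\[
1-\frac1e\le\sup_{\alg}\CR^{\rm adv}(\alg)\le1-\frac1e+O\!\left(\frac1{\sqrt m}+\frac mT\right).
\]
\end{theorem}

\begin{sketch}
For almost the whole horizon, the adversary offers a single node while about $\sqrt m$ other nodes accumulate budget. It then plays the triangular instance on those nodes, in a window so short that further refills are negligible. Padding with a single node also appears in \cite[Theorem 1]{CCP}, after the hard instance. We put it before. See Appendix~\ref{app:tight}.
\end{sketch}

\section{The stochastic framework}

Greedy matching on sparse random graphs is commonly analyzed through differential equations \cite{MJ,NSP}. The usual tool, and the one used in \cite{CCP}, is Wormald's theorem \cite{Wormald,Warnke}. We follow an idea from mean-field approximation instead: evaluate the deterministic flow, run for the remaining time, at the current random state. Kolokoltsov, Li and Yang \cite{KLY} and Gast \cite{Gast} used it to bound the error of expectations, and Journel and Rousset \cite{JR} derive exponential bounds from a related argument. We give the whole argument for the present model.

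\subsection{Model}

Fix $a,\beta>0$ and integers $1\le b_0\le K$, and let $n\ge\max(a,\beta)$. Each edge is present with probability $a/n$, and each refill $\eta_{u,t}$ is Bernoulli with mean $\beta/n$, all independently. If $x_{u,t}$ indicates that request $t$ is assigned to $u$, then
\[
b_{u,0}=b_0,\qquad b_{u,t}=\min(K,\;b_{u,t-1}-x_{u,t}+\eta_{u,t}).
\]
$\gre$ assigns request $t$ to a uniformly random neighbor with $b_{u,t-1}\ge1$, if one exists. Write $\gre(G,t)$ for its number of matches after $t$ steps, and $\CR^{\rm sto}=\E[\gre(G,T)]/\E[\opt(G,T)]$.

\subsection{Main results}

Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$. Define
\[
r(z)=1-e^{-a(1-z_0)},\qquad g(z)=\int_0^a e^{-s(1-z_0)}\,ds,\qquad
F(z)=\sum_{k=1}^K\bigl(\beta z_{k-1}-g(z)z_k\bigr)(e_k-e_{k-1}).
\]
Note that $g(z)=r(z)/(1-z_0)$ when $z_0\ne1$. In vector form, the system of \cite{CCP} is
\begin{equation}\label{eq:ode}
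\dot z=F(z),\qquad \dot h=r(z),\qquad z(0)=e_{b_0},\quad h(0)=0 .
\end{equation}
That paper starts the clock at $1/n$, which changes $nh(T/n)$ by at most $1$. Its theorem concerns bounded $T/n$: Wormald's theorem requires a bounded domain, and the explicit error bound in its appendix grows exponentially with $T/n$. We state this condition explicitly.

\begin{theorem}[Theorem 4 of \cite{CCP}, sharpened]\label{thm:fluid}
For each $\bar\tau>0$ there is $C=C(a,\beta,K,\bar\tau)$ such that, whenever $T\le\bar\tau n$, the error $X=\gre(G,T)-nh(T/n)$ satisfies
\begin{equation}\label{eq:mgf}
|\E X|\le C,\qquad \E e^{\theta X}\le e^{C(1+n\theta^2)}\quad\text{for }|\theta|\le1 .
\end{equation}
In particular, $\E[\gre(G,T)]/n-h(T/n)\to0$ as $n\to\infty$, and with probability $1-O(e^{-\sqrt n})$,
\[
\gre(G,T)=nh(T/n)+O(n^{3/4}).
\]
\end{theorem}

The failure probability in \cite{CCP} is $O(n^{1/4}e^{-a^3n^{1/4}})$.

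\begin{sketch}
Add the matches already made to those that the differential equations predict from the current state. This forecast starts at $nh(T/n)$ and ends at $\gre(G,T)$. Its expected change in one step is $O(1/n)$, because the first-order terms cancel. See Appendix~\ref{app:fluid}.
\end{sketch}

The last theorem of \cite{CCP} says that $\CR^{\rm sto}\to1$ when first $T\to\infty$ and then $K,n\to\infty$. It is derived there from the fluid limit and a spectral analysis of the stationary point. Neither is needed.

\begin{theorem}\label{thm:one}
Let $\mu=\min\bigl(\beta,\,1-(1-a/n)^n\bigr)$. For every $T\ge1$,
\[
\E[\gre(G,T)]\ge\frac{2K-1}{2K+1}\,\mu T-nK,\qquad \E[\opt(G,T)]\le\mu T+nb_0 .
\]
Hence $\liminf_{T\to\infty}\CR^{\rm sto}\ge1-\frac2{2K+1}$ for all $a$, $\beta$ and $n$.
\end{theorem}

\begin{sketch}
The drift of the squared budget of a node bounds the number of refills lost to the cap. This is the quadratic drift argument of queueing theory (see, e.g., \cite{ES}). See Appendix~\ref{app:one}.
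\end{sketch}

\section{Conclusion}

Both main theorems of \cite{CCP} can be proved without following the budget trajectory in detail. Final loads suffice in the adversarial framework, and a forecast of the final matching size suffices in the stochastic one. The constant $0.733\ldots$ is exact for $G^*$, while the optimal worst-case ratio tends to $1-1/e$. We have not determined the optimal ratio for fixed $m$, or the worst-case ratio of $\bal$ itself.

\appendix

\section{Adversarial case}

Both proofs use the following relabeling argument of \cite{KVV,MSVV}.

\begin{lemma}\label{lem:shuffle}
Let $\sigma\ge0$, and let $A$ be a set of nodes such that each $u\in A$ is adjacent exactly to the requests in an interval $(\sigma,d_u]$. Put $n_t=|\{u\in A:d_u\ge t\}|$. If the labels of $A$ are permuted uniformly at random, then any online algorithm gives each $u\in A$ an expected final load of at most $\sum_{\sigma<t\le d_u}1/n_t$.
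\end{lemma}

\begin{proof}
Fix $t\in(\sigma,d_u]$. Condition on the coins of the algorithm and on the labeled neighborhoods of requests $1,\dots,t$. This determines the label chosen at step $t$, if any. The label of $u$ is still uniform among the $n_t$ labels of $A$ adjacent to $t$. So $u$ is chosen with probability at most $1/n_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bal}}\label{app:bal}

In a nested graph, call $u$ \emph{live} at step $t$ if $d_u\ge t$, and let $n_t$ be the number of live nodes. Put
\[
W(t)=\sum_{s\le t}\frac1{n_s},\qquad \Phi_u=\min\bigl(c(d_u),W(d_u)\bigr),\qquad \Phi=\sum_{u\in U}\Phi_u .
\]

\begin{lemma}\label{lem:load}
On a nested graph with $n$ nodes, the final load $\ell_u$ of each node under $\bal$ satisfies $|\ell_u-\Phi_u|\le3n$.
\end{lemma}

\begin{proof}
All nodes receive the same supply, so $\bal$ always picks a least loaded live node. By induction, the loads of live nodes differ by at most $1$.

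Let $L(t)$ be the sum of $1/n_s$ over the \emph{matched} requests $s\le t$. A match at step $s$ raises the average live load by $1/n_s$. Each of the at most $n-1$ departures before step $t$ changes this average by at most $1$. Therefore
\begin{equation}\label{eq:level}
\text{the load after step $t$ of a node live at step $t$ is within $n$ of $L(t)$.}
\end{equation}
Since $L\le W$ and $\ell_u\le c(d_u)$, we get $\ell_u\le\Phi_u+n$.

If no request up to $d_u$ is lost, then \eqref{eq:level} gives $\ell_u\ge W(d_u)-n$. Otherwise, let $s\le d_u$ be the last one lost. At that step all $n_s$ live nodes have load $c(s)\ge s/m$. Fewer than $s$ requests have been matched, so $n_s<m$. Each request in $(s,d_u]$ is matched and thus adds at least $1/m$ to $L$. Using \eqref{eq:level} twice and then \eqref{eq:c},
\[
\ell_u\ge L(s)+\frac{d_u-s}m-n\ge c(s)+\frac{d_u-s}m-2n\ge c(d_u)-2n-1 .
\]
In both cases $\ell_u\ge\Phi_u-3n$.
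\end{proof}

\paragraph{Comparison with other algorithms.}
Since $b_0\ge1$, we have $1\le\nu\le m$. So $G^*$ has $n=\nu+m-1$ nodes with $m\le n<2m$, and Lemma~\ref{lem:load} gives
\begin{equation}\label{eq:phi}
\bal(G^*)=\Phi+O(m^2).
\end{equation}
By Lemma~\ref{lem:shuffle} and the budget constraint, every algorithm matches at most $\Phi$ requests in expectation on a random relabeling of $G^*$, and hence on some fixed relabeling. Relabeling does not change $\opt$. By \eqref{eq:c}, cycling through $m$ nodes serves the first $t_0$ requests, so $\opt(G^*)\ge t_0=\lfloor T/e\rfloor$. This proves \eqref{eq:best}.

From now on, let $m\to\infty$ and $mb_0=o(T)$. Put $\lambda=t_0/m$, so that $1\le b_0=o(\lambda)$. From $t_0/(b_0+\lambda)\le\nu\le m$ we get $\nu\sim m$ and $n\sim2m$.

\paragraph{The deadlines.}
The function $t\mapsto t-t_{i-1}-b_0-\lfloor t/m\rfloor$ is negative at $t_{i-1}$, has increments $0$ or $1$, and is unbounded when $m\ge2$. So $t_i$ exists, and the function is at most $-1$ on $[t_{i-1},t_i)$. Evaluating it at $t-1$ gives
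\begin{equation}\label{eq:feas}
t-t_{i-1}\le c(t)\qquad\text{for }t_{i-1}<t\le t_i .
\end{equation}
Also $t_i-t_{i-1}=t_i/m+O(b_0)$, whence $t_i=(1-1/m)^{-i}t_0+O(mb_0)$ for $i<m$. Uniformly in $1\le i<m$, it follows that
\begin{equation}\label{eq:scale}
\frac{t_i}{t_0},\quad\frac{t_i-t_{i-1}}\lambda,\quad\frac{c(t_i)}\lambda\quad\text{all equal }e^{i/m}+o(1).
\end{equation}

\paragraph{Performance of $\opt$.}
Use each early node once in each of the first $p$ blocks of $m$ steps. This is feasible by \eqref{eq:c} and serves $\nu p=t_0-o(T)$ requests. Then assign all requests in $(t_{i-1},t_i]$ to $u_i$, for $1\le i<m$, which is feasible by \eqref{eq:feas}. Since $t_{m-1}\sim et_0\sim T$, we obtain $\opt(G^*)\sim T\sim et_0$.

\paragraph{Performance of $\bal$.}
An early node has $\Phi_u=W(t_0)=t_0/n$, because $t_0/n\le t_0/m\le c(t_0)$. So the early nodes contribute $\nu t_0/n\sim t_0/2$ to $\Phi$.

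Next, fix $x\in(0,1)$ and let $i=\lceil xm\rceil$. Eventually the deadline of $u_i$ is $t_i$. There are $m-j$ live nodes during $(t_{j-1},t_j]$, so \eqref{eq:scale} gives
\[
\frac{W(t_i)}\lambda=\frac mn+\sum_{j=1}^i\frac{e^{j/m}+o(1)}{m-j}\longrightarrow w(x):=\frac12+\int_0^x\frac{e^y}{1-y}\,dy .
\]
Thus $\Phi_{u_i}/\lambda\to\min(e^x,w(x))$. All the ratios $\Phi_u/\lambda$ are at most $c(T)/\lambda=O(1)$, and $t_0=m\lambda$. Bounded convergence yields
\[
\frac\Phi{t_0}\longrightarrow\frac12+\int_0^1\min(e^x,w(x))\,dx .
\]
The difference $w(x)-e^x=\int_0^x\frac{ye^y}{1-y}\,dy-\frac12$ is increasing and vanishes at $\alpha$. Since $(1-x)w'(x)=e^x$, an antiderivative of $w$ is $e^x-(1-x)w(x)$. The limit therefore equals
\[
\frac12+\Bigl(e^\alpha-(1-\alpha)e^\alpha-\frac12\Bigr)+(e-e^\alpha)=e-(1-\alpha)e^\alpha .
\]
Together with \eqref{eq:phi}, $m^2=o(T)$ and $\opt(G^*)\sim et_0$, this proves \eqref{eq:value}. \qed

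\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\paragraph{Upper bound.}
Let $k=\lfloor\sqrt m\rfloor$ and $B=c(T)$. Then $B\sim T/m$, so eventually $\sigma=T-kB$ is positive. Take a node $v_0$ adjacent to the first $\sigma$ requests. For $1\le j\le k$, take a node $v_j$ adjacent to the requests in $(\sigma,\sigma+jB]$. This graph belongs to $\mathcal G_{T,m}$.

Offline, $v_j$ can serve $c(\sigma+1)$ requests from the $j$th block of $B$ requests after $\sigma$. By \eqref{eq:c},
\[
\opt\ge k\,c(\sigma+1)\ge kB\left(1-\frac km-\frac1B\right).
\]
Now relabel $v_1,\dots,v_k$ at random. No load exceeds $B$. For $1\le i<k$, Lemma~\ref{lem:shuffle} bounds the expected load of $v_{k-i}$ by $B\sum_{l=i+1}^k1/l\le B\ln(k/i)$. Counting $B$ for each of $v_0$ and $v_k$, we get
\[
\E[\alg]\le2B+B\sum_{i=1}^{k-1}\min\left(1,\ln\frac ki\right)
\le2B+kB\int_0^1\min\left(1,\ln\frac1x\right)dx=kB\left(1-\frac1e+\frac2k\right).
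\]
Some fixed relabeling satisfies the same bound. Dividing by $\opt$ gives the claim.

\paragraph{Lower bound.}
We spell out the reduction mentioned in \cite{CCP}. Replace each node $u$ by unit-budget copies $(u,j)$ for $1\le j\le c(T)$. Join $(u,j)$ to $t$ when $(u,t)\in E$ and $j\le c(t)$. This graph can be revealed online, and each of its matchings gives a feasible allocation. Conversely, a feasible allocation gives a matching, by sending the $j$th request served by $u$ to $(u,j)$. On every bipartite graph, the expected size of the matching found by $\rank$ is at least $1-1/e$ times the maximum \cite{KVV,DJK}. \qed

\section{Stochastic case}

Suppose that $N$ nodes have positive budget before a step. Then $\gre$ makes a match with probability
\[
q(N)=1-(1-a/n)^N,
\]
and by symmetry the matched node is uniform among these $N$ nodes.

\subsection{Proof of Theorem~\ref{thm:fluid}}\label{app:fluid}

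Implied constants depend only on $a,\beta,K,\bar\tau$.

\paragraph{The forecast.}
Let $\mathcal S$ be the simplex of probability vectors in $\mathbb R^{K+1}$, and let $\phi_\tau$ be the flow of $F$. Along any solution, $\dot z=F(z)$ is the forward equation of a birth--death chain with nonnegative rates $\beta$ and $g(z(\tau))$. So a solution started in $\mathcal S$ stays there and exists for all $\tau\ge0$. Define
\[
H(\tau,z)=\int_0^\tau r(\phi_s(z))\,ds,\qquad\text{so that }h(\tau)=H(\tau,e_{b_0}).
\]
The functions $F$ and $r$ are smooth on $\mathbb R^{K+1}$. The flow of a smooth vector field is smooth in $(\tau,z)$ on its open domain \cite[Theorem 6.1]{Teschl}. Hence the first and second derivatives of $H$ are bounded on the compact convex set $[0,\bar\tau]\times\mathcal S$. Differentiating $H(\tau+\varepsilon,z)=H(\varepsilon,z)+H(\tau,\phi_\varepsilon(z))$ at $\varepsilon=0$ gives
\begin{equation}\label{eq:transport}
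\partial_\tau H=r+\nabla_zH\cdot F .
\end{equation}
Let $Z_t\in\mathcal S$ list the fractions of nodes with budget $0,\dots,K$ after step $t$, and set
\[
\Psi_t=\gre(G,t)+nH\!\left(\frac{T-t}n,\,Z_t\right).
\]
Then $\Psi_0=nh(T/n)$ and $\Psi_T=\gre(G,T)$, so $X=\Psi_T-\Psi_0$.

\paragraph{One step.}
Fix $t<T$, let $\E_t$ denote expectation given the first $t$ steps, and put $z=Z_t$. Let $I$ indicate a match at step $t+1$, let $R$ be the number of refills at that step, and let $\xi=n(Z_{t+1}-Z_t)$. Then $\|\xi\|_1\le2(1+R)$. The variable $R$ is binomial and independent of the past. It satisfies $\E e^{sR}\le\exp(\beta(e^s-1))$ for every $s\ge0$, uniformly in $n$.

With $N=n(1-z_0)$, we have $|q(N)-r(z)|\le N\,|1-a/n-e^{-a/n}|=O(1/n)$. For $1\le k\le K$, the match moves a node from budget $k$ to $k-1$ with probability
\[
q(N)\frac{z_k}{1-z_0}=g(z)z_k+O(1/n),
\]
because $z_k\le1-z_0$. (If $N=0$, this probability and $g(z)z_k$ both vanish.) After the match, $nz_{k-1}+O(1)$ nodes have budget $k-1$, and each of them moves to $k$ with probability $\beta/n$. Therefore
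\begin{equation}\label{eq:drift}
\E_tI=r(z)+O(1/n),\qquad \E_t\xi=F(z)+O(1/n).
\end{equation}
Put $\tau=(T-t)/n$. By Taylor's formula, the increment $D=\Psi_{t+1}-\Psi_t$ is
\begin{align*}
D&=I+n\bigl[H(\tau-1/n,\,z+\xi/n)-H(\tau,z)\bigr]\\
&=I-\partial_\tau H(\tau,z)+\nabla_zH(\tau,z)\cdot\xi+O\bigl((1+R)^2/n\bigr).
\end{align*}
The first line and the mean value theorem give $|D|=O(1+R)$. The second line, with \eqref{eq:transport} and \eqref{eq:drift}, gives $\E_tD=O(1/n)$.

\paragraph{Summing the steps.}
There are $T\le\bar\tau n$ steps, so $\E X=O(1)$. For $|\theta|\le1$, the inequality $e^y\le1+y+y^2e^{|y|}$ and the exponential moments of $R$ give
\[
\E_te^{\theta D}\le1+\theta\,\E_tD+\theta^2\,\E_t\bigl[D^2e^{|D|}\bigr]\le\exp\bigl(O(1/n+\theta^2)\bigr).
\]
Iterating over the $T$ steps proves \eqref{eq:mgf}. Finally, Markov's inequality with $\theta=\pm n^{-1/4}$ yields
\[
\mathbb P\bigl(|X|\ge(C+1)n^{3/4}\bigr)\le2e^{C(1+\sqrt n)-(C+1)\sqrt n}=2e^{C-\sqrt n},
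\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

An allocation cannot use more units than are supplied, and it cannot serve a request with no neighbor. Hence $\E[\opt(G,T)]\le\min(nb_0+\beta T,\,q(n)T)\le\mu T+nb_0$.

Since $q$ is concave and $q(0)=0$, $\gre$ matches each node of positive budget with probability $q(N)/N\ge q(n)/n\ge\mu/n$. Consider one step and a node whose budget before the step is $b$. The match changes its squared budget by at most $-\frac\mu n(2b-1)$ in conditional expectation, and this also holds when $b=0$.

Call a refill \emph{wasted} if it reaches a node whose budget after the match is $K$. A refill raises the squared budget by at most $2b+1-(2K+1)\mathbf 1\{\text{wasted}\}$. The conditional expected change over the whole step is thus at most
\[
\frac{(\beta-\mu)(2b+1)+2\mu}n-(2K+1)\,\mathbb P(\text{the node wastes a refill}\mid\text{past}).
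\]
Use $b\le K$ and $\beta\ge\mu$, and sum over nodes and steps. The sum of squared budgets starts at $nb_0^2\le(2K+1)nb_0$ and stays nonnegative. So the total number $\Omega$ of wasted refills satisfies
\[
\E\Omega\le(\beta-\mu)T+\frac{2\mu T}{2K+1}+nb_0 .
\]
Every unit supplied is used, wasted or left over, and at most $nK$ units are left over. Therefore
\[
\E[\gre(G,T)]\ge nb_0+\beta T-\E\Omega-nK\ge\frac{2K-1}{2K+1}\,\mu T-nK .
\]
Dividing by the bound on $\E[\opt(G,T)]$ and letting $T\to\infty$ gives the last assertion. \qed

\end{document}
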